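# Minimax Limits of Weight Vector Tuning for Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-LDA classifier of Niyazi et al. uses one scalar to move between Linear Discriminant Analysis (LDA) and the nearest centroid classifier. When the dimension $p$ and the sample size $n$ grow with $p/n\to c\in(0,1)$, its error on two balanced Gaussian classes with a common covariance depends on only five statistics. This paper asks whether any classifier, linear or not, can guarantee a lower error given those statistics. On an explicit set of their values with nonempty interior, none can, even if it is told the covariance up to a rank-one term. Over the class of problems defined by one-sided bounds on four of the statistics, tuned α-LDA is asymptotically minimax if and only if a single explicit inequality holds. Where the inequality fails, the worst-case signal-to-noise ratio can be improved by at most an explicit factor $K(c)$, and this factor is sharp. It is below $1.07$ at $c=1/2$ and diverges as $c\to1$. The lower bounds come from a prior whose exact Bayes rule has the form of weight vector tuning.

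## I. Introduction

The accuracy of a linear classifier depends on the direction onto which it projects the data. Two estimates of this direction are standard. The nearest centroid classifier uses the difference of the sample means. LDA multiplies that difference by the inverse sample covariance, which accounts for correlations but adds estimation noise.

Niyazi, Kammoun, Dahrouj, Alouini, and Al-Naffouri [1] proposed rescaling, by a scalar $\alpha$, the part of a trained weight vector that is orthogonal to the sample mean difference. Applied to LDA, this gives α-LDA, which amounts to a linear shrinkage of the inverse sample covariance of the kind studied in [2]. They derived its limiting error and a consistent estimator with which to tune $\alpha$. Their error formula has an unusual feature. The error of Regularized LDA (R-LDA) involves the whole spectrum of the covariance [3], [4], whereas that of α-LDA involves five numbers. The formula is therefore a guarantee over all problems that share these numbers. We determine how far this guarantee can be improved.

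Earlier optimality results do not settle the question. The authors of [3] compare the worst cases of LDA and the independence rule, and [5]–[7] optimize over families of spectral shrinkage rules. These comparisons are exact but confined to the chosen family. Among bounds that hold for all classifiers, [8] and [9] are sharp when the covariance is known and isotropic, and [10] gives optimal rates under sparsity. The closest result is due to Minsker, Ndaoud, and Shen [11]. They bound the error of the nearest centroid rule using three of the five statistics. They also show that this rule is minimax, up to absolute constants in the exponent, over a class defined by Euclidean separation. Their lower bound holds the covariance fixed, so it does not measure the cost of estimating it.

The first part of this paper constructs a prior on both the mean and the covariance whose Bayes rule is a tuned weight vector. It uses a device of Kiefer and Schwartz [12], who proved the admissibility of classical tests and classification rules with priors that perturb the inverse covariance by a low-rank term and cancel the normalizing constant of the likelihood. The second part shows that this prior can be made to concentrate on prescribed values of the five statistics, and derives exact minimax results from it.

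We obtain the following.

- A lower bound for all classifiers that equals the limiting error of tuned α-LDA.
- A necessary and sufficient condition for tuned α-LDA to be minimax under one-sided bounds on the statistics.
- The sharp factor by which its guarantee can be improved when the condition fails.
- An example in which every choice of $\alpha$ is close to guessing while R-LDA is close to perfect.

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\Phi$ for the standard Gaussian distribution function and $\delta_z$ for a unit mass at $z$. Limits of random quantities are in probability.

## II. Weight Vector Tuning as a Bayes Rule

### A. The α-LDA Classifier

Two equally likely classes have distributions $\mathcal N(\boldsymbol\mu_0,\boldsymbol\Sigma)$ and $\mathcal N(\boldsymbol\mu_1,\boldsymbol\Sigma)$ on $\mathbb R^p$. The training set contains $n/2$ points from each, with $p<n-2$. A *classifier* is any measurable rule that labels a test point $\mathbf x$ using the training set. Its probability of misclassification given the training set is $\varepsilon$.

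Let $\mathbf m=(\boldsymbol\mu_1-\boldsymbol\mu_0)/2$. Its sample version $\hat{\mathbf m}\sim\mathcal N(\mathbf m,\boldsymbol\Sigma/n)$, the overall sample mean $\bar{\mathbf x}$, and the pooled sample covariance $\hat{\boldsymbol\Sigma}$ are independent. If $\mathbf w$ is a function of $\hat{\mathbf m}$ and $\hat{\boldsymbol\Sigma}$, the rule that uses the sign of $\mathbf w^T(\mathbf x-\bar{\mathbf x})$ therefore has

$$\varepsilon=\Phi\left(-\frac{\mathbf m^T\mathbf w}{\sqrt{\mathbf w^T\boldsymbol\Sigma\mathbf w}}\right)+O_P(n^{-1/2}).\tag{1}$$

We call $(\mathbf m^T\mathbf w)^2/\mathbf w^T\boldsymbol\Sigma\mathbf w$ the signal-to-noise ratio (SNR) of $\mathbf w$. The α-LDA weight vector is

$$(1-\alpha)\rho\,\hat{\mathbf m}+\alpha\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m},\qquad \rho=\frac{\hat{\mathbf m}^T\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m}}{\hat{\mathbf m}^T\hat{\mathbf m}}.\tag{2}$$

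Up to scale, the values $\alpha\in[0,1]$ give all nonnegative combinations of $\hat{\mathbf m}$ and $\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m}$. Replacing $\hat{\boldsymbol\Sigma}$ by $\hat{\boldsymbol\Sigma}+\gamma\mathbf I$ gives α-RLDA.

### B. A Prior Adapted to the Tuning

Put $N=n+1$. Fix a positive definite matrix $\mathbf T$ and scalars $\lambda,\kappa,\gamma\ge0$ with $\lambda\|\mathbf T\|<1$ and $\lambda+\kappa>0$. Let $\boldsymbol\mu_1=-\boldsymbol\mu_0=\mathbf m$, and parameterize the classes by $\boldsymbol\eta,\boldsymbol\zeta\in\mathbb R^p$ through

$$\boldsymbol\Sigma^{-1}=\mathbf T^{-1}+\boldsymbol\eta\boldsymbol\eta^T,\qquad \boldsymbol\Sigma^{-1}\mathbf m=\kappa\boldsymbol\eta+\sqrt\lambda\,\boldsymbol\zeta.\tag{3}$$

Give $(\boldsymbol\eta,\boldsymbol\zeta)$ the density proportional to

$$(\det\boldsymbol\Sigma)^{N/2}\exp\left\{\frac N2\left(\mathbf m^T\boldsymbol\Sigma^{-1}\mathbf m-\|\boldsymbol\zeta\|^2-\gamma\|\boldsymbol\eta\|^2\right)\right\}.\tag{4}$$

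**Lemma 1** *The prior (4) is proper. Its Bayes classifier uses the sign of*

$$\hat{\mathbf m}^T\left(\lambda\mathbf I+\kappa^2\mathbf R^{-1}\right)\mathbf x,\qquad \mathbf R=\frac1N\left(\sum_{i=1}^n\mathbf x_i\mathbf x_i^T+\mathbf x\mathbf x^T\right)+\gamma\mathbf I,\tag{5}$$

*where $\mathbf x_1,\dots,\mathbf x_n$ are the training points.*

**Proof:** Let $A=\boldsymbol\eta^T\mathbf T\boldsymbol\eta$ and $\mathbf v=\sqrt\lambda\,\mathbf T\boldsymbol\zeta$. Then $\boldsymbol\Sigma=\mathbf T-\mathbf T\boldsymbol\eta\boldsymbol\eta^T\mathbf T/(1+A)$, and

$$\mathbf m=\mathbf v+\frac{\kappa-\boldsymbol\eta^T\mathbf v}{1+A}\mathbf T\boldsymbol\eta,\qquad \mathbf m^T\boldsymbol\Sigma^{-1}\mathbf m=\kappa^2+\lambda\boldsymbol\zeta^T\mathbf T\boldsymbol\zeta-\frac{(\kappa-\boldsymbol\eta^T\mathbf v)^2}{1+A}.\tag{6}$$

Thus (4) is at most a constant times $(1+A)^{-N/2}\exp\{-\frac N2\boldsymbol\zeta^T(\mathbf I-\lambda\mathbf T)\boldsymbol\zeta\}$, which is integrable since $N>p$.

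Code the test label as $y=\pm1$ and put $\mathbf s_y=(n\hat{\mathbf m}+y\mathbf x)/N$. Up to a factor free of $(y,\boldsymbol\eta,\boldsymbol\zeta)$, the likelihood of the $N$ points times (4) is

$$\exp\left\{N\left(\kappa\boldsymbol\eta^T\mathbf s_y-\tfrac12\boldsymbol\eta^T\mathbf R\boldsymbol\eta+\sqrt\lambda\,\boldsymbol\zeta^T\mathbf s_y-\tfrac12\|\boldsymbol\zeta\|^2\right)\right\}.$$

Its integral is proportional to $\exp\{\frac N2\mathbf s_y^T(\lambda\mathbf I+\kappa^2\mathbf R^{-1})\mathbf s_y\}$. Comparing $y=1$ with $y=-1$ gives (5). ∎

In high dimensions, (5) behaves as α-LDA when $\gamma=0$ and as α-RLDA when $\gamma>0$. The rule does not involve $\mathbf T$. We can therefore use $\mathbf T$ to place the prior on the problems of interest without changing the Bayes rule.

## III. Asymptotic Minimax Analysis of the Parameterized LDA Classifier

Fix a sequence $p=p(n)$ with $p/n\to c\in(0,1)$, and let $\tau=1/(1-c)$. A *problem* is a sequence $(\boldsymbol\mu_0,\boldsymbol\mu_1,\boldsymbol\Sigma)$, indexed by even $n$, that satisfies two assumptions.

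(a) The norms $\|\mathbf m\|$, $\|\boldsymbol\Sigma\|$, and $\|\boldsymbol\Sigma^{-1}\|$ are bounded.

(b) The following limits exist, with $h_0>0$:

$$h_j=\lim\mathbf m^T\boldsymbol\Sigma^{j-1}\mathbf m,\qquad \nu_j=\lim\frac1p\operatorname{tr}\boldsymbol\Sigma^j,\qquad j=0,1,2.\tag{7}$$

We call $(h_0,h_1,h_2,\nu_1,\nu_2)$ the *profile* of the problem, and set $M_j=h_j+c\nu_j$.

The SNR of a vector is the maximum of $2\mathbf m^T\mathbf w-\mathbf w^T\boldsymbol\Sigma\mathbf w$ over its multiples $\mathbf w$. For $\mathbf w=a\hat{\mathbf m}+b(1-c)\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m}$, this expression converges to

$$J(a,b)=2(ah_1+bh_0)-\left(a^2M_2+2abM_1+b^2\tau M_0\right),\tag{8}$$

by [1, Corollary 2] or by Lemma 2 below. The best limiting SNR over $\alpha\in[0,1]$ is thus

$$S_\alpha=\max_{a,b\ge0}J(a,b).$$

Since $M_1^2\le M_0M_2$, the function $J$ is strictly concave. Its unconstrained maximum is $ah_1+bh_0$, where

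$$aM_2+bM_1=h_1,\qquad aM_1+b\tau M_0=h_0.\tag{9}$$

As in [1, Corollary 3], the quantities $M_0$, $M_1$, $M_2$, and $\nu_1$ are consistently estimated by $(1-c)\hat{\mathbf m}^T\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m}$, $\|\hat{\mathbf m}\|^2$, $\hat{\mathbf m}^T\hat{\boldsymbol\Sigma}\hat{\mathbf m}$, and $p^{-1}\operatorname{tr}\hat{\boldsymbol\Sigma}$. They determine $J$. By *tuned α-LDA* we mean the rule that maximizes the estimated $J$ over $a,b\ge0$. The maximizer is continuous in the coefficients, so this rule has limiting error $\Phi(-\sqrt{S_\alpha})$ on every problem, without being told the profile.

### A. Known Profile

**Theorem 1** *(Lower bound for a given profile) Consider a profile for which the solution of (9) has $a>0$, $b\ge0$, and*

$$\frac{M_2}{M_1}+\frac{bM_1}{1+aM_1}>\frac{\nu_2}{\nu_1},\tag{10}$$

*where equality is allowed if $\nu_2=\nu_1^2$. For every sequence of classifiers, there is a problem with this profile on which*

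$$\liminf_{n\to\infty}\mathbb E[\varepsilon]\ge\Phi\left(-\sqrt{S_\alpha}\right).$$

**Proof:** See Appendix B.

The problems in the proof have the form (3), with a sequence $\mathbf T$ fixed in advance. The bound therefore holds even for classifiers that know the profile, the midpoint of the classes, and the covariance up to a rank-one term.

As an example, take $c=1/2$ and the profile $(4,3,4,1,5/4)$. Then $a,b>0$ and (10) is strict, so the theorem covers a neighborhood of this profile. The limiting errors of LDA, the nearest centroid classifier, and tuned α-LDA are about $0.091$, $0.082$, and $0.060$. No classifier can guarantee less than the last of these.

### B. Bounded Profile

One-sided bounds lead to a complete characterization. Given positive $h_0,h_1,h_2$, let $\mathcal P$ be the class of problems with

$$\lim\mathbf m^T\boldsymbol\Sigma^{-1}\mathbf m\ge h_0,\quad \lim\|\mathbf m\|^2\ge h_1,\quad \lim\mathbf m^T\boldsymbol\Sigma\mathbf m\le h_2,\quad \lim\frac1p\operatorname{tr}\boldsymbol\Sigma^2\le1.\tag{11}$$

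The first bound controls the error of LDA, and the other three control that of the nearest centroid classifier. The constant $1$ only fixes the units. We assume $h_1^2\le h_0h_2$, since otherwise the Cauchy–Schwarz inequality lets us raise $h_0$ without changing $\mathcal P$. The minimax SNR $S^*$ is defined by

$$\Phi\left(-\sqrt{S^*}\right)=\inf_{\text{classifiers}}\ \sup_{\mathcal P}\ \limsup_{n\to\infty}\mathbb E[\varepsilon].$$

Whenever $\mathcal P$ is under discussion, $S_\alpha$ and $M_j=h_j+c$ refer to the profile $(h_0,h_1,h_2,1,1)$. Define also

$$t=\frac{h_1}{h_0},\qquad v=\frac{h_2}{h_0}-t^2\ge0,\qquad t_*=\frac{1-c}{1+h_0}.$$

**Theorem 2** *(Characterization of minimaxity) The worst-case limiting error of tuned α-LDA on $\mathcal P$ is $\Phi(-\sqrt{S_\alpha})$. Moreover, $S^*=S_\alpha$ if and only if*

$$v\ \ge\ \frac{c(1+h_0)}{h_0+c}\,(1-t)(t-t_*).\tag{12}$$

**Proof:** See Appendix C.

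For a problem that meets (11) with equality, $t$ and $v$ are the mean and variance of the eigenvalues of $\boldsymbol\Sigma$, weighted by their contributions to $\mathbf m^T\boldsymbol\Sigma^{-1}\mathbf m$. Condition (12) fails only under a parabolic arc over the interval $t_*<t<1$. There the signal is concentrated on a narrow range of moderately small eigenvalues. The solution of (9) is positive in this region, so allowing $\alpha\notin[0,1]$ does not close the gap.

### C. The Largest Possible Improvement

Define

$$K(c)=1+\max_{0\le q\le1}\frac{c^2q^2(1-q)}{1-c+c(1-q)^2}.\tag{13}$$

**Theorem 3** *(Sharp improvement factor) For every $c\in(0,1)$,*

$$\sup_{h_0,h_1,h_2}\frac{S^*}{S_\alpha}=K(c).$$

*If $v=0$ and $t_*<t<1$, then R-LDA with a data-driven regularization parameter is minimax, and*

$$S^*=\max_{0\le q\le1}\frac{h_1^2\,(1-cq^2)}{h_2+c\,\big(1-(1-t)q\big)^2}.\tag{14}$$

**Proof:** See Appendix D.

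At $c=0.1$, $0.25$, and $0.5$, the factor $K(c)$ is about $1.002$, $1.012$, and $1.067$. With two samples per dimension, no classifier improves the guaranteed SNR of tuned α-LDA by as much as 7%, whatever the bounds in (11). At the ratio $400/450$ used in the simulations of [1], the factor is about $1.69$. As $c\to1$, it grows like $1/(2\sqrt{1-c})$, and the difference in error can be extreme.

**Corollary 1** *For every $\epsilon>0$, there are $c<1$ and a problem on which α-LDA has limiting error at least $1/2-\epsilon$ for every choice of $\alpha\in\mathbb R$, while R-LDA has limiting error at most $\epsilon$.*

**Proof:** See Appendix D-D.

It is suggested in [1] that weight vector tuning can replace the tuning of a classifier's own hyperparameter. Corollary 1 shows that this can fail when the regularization of R-LDA is left at zero.

## IV. Conclusion

Tuning one scalar gives the best possible guarantee over the class (11) exactly when (12) holds, and the largest gain available elsewhere is the factor $K(c)$. These are worst-case statements, and other rules may do better on individual problems. The value of $S^*$ when (12) fails and $v>0$ is bounded here but not determined. Condition (10) is not claimed to be necessary. Unequal class sizes and distinct covariances are not treated.

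## Appendix A: Deterministic Equivalents

For a given problem, define a measure $H_n$ by $\int f\,dH_n=\mathbf m^T\boldsymbol\Sigma^{-1}f(\boldsymbol\Sigma)\mathbf m$. By assumption (a), every subsequence has a further subsequence along which $H_n$ and the eigenvalue distribution of $\boldsymbol\Sigma$ converge weakly, to $H$ and $\nu$ say. Our bounds hold for every such limit, so we may assume convergence. The moments of $H$, $\nu$, and $M=H+c\nu$ are $h_j$, $\nu_j$, and $M_j$.

For $k\ge0$, put

$$r_k(z)=\frac z{z+k},\qquad D(k)=1-c\int r_k\,d\nu,\qquad \mathbf Q_k=D(k)\big(\hat{\boldsymbol\Sigma}+kD(k)\mathbf I\big)^{-1},\qquad \mathbf w_k=\mathbf Q_k\hat{\mathbf m}.$$

The map $k\mapsto kD(k)$ is an increasing bijection of $[0,\infty)$, and $\mathbf w_0=(1-c)\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf m}$.

**Lemma 2** *We have $\mathbf m^T\hat{\mathbf m}\to h_1$ and $\hat{\mathbf m}^T\boldsymbol\Sigma\hat{\mathbf m}\to M_2$. For $k,l\ge0$,*

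$$\mathbf m^T\mathbf w_k\to\int r_k\,dH,\qquad \hat{\mathbf m}^T\boldsymbol\Sigma\mathbf w_k\to\int zr_k\,dM,\qquad \mathbf w_k^T\boldsymbol\Sigma\mathbf w_l\to\frac{\int r_kr_l\,dM}{1-c\int r_kr_l\,d\nu}.\tag{15}$$

*The limits are unchanged if the degrees of freedom and the normalization of the Wishart matrix $\hat{\boldsymbol\Sigma}$ are any values $n+O(1)$.*

**Proof:** Write $\mathbf X\leftrightarrow\mathbf Y$ if $n^{-1}\operatorname{tr}\mathbf D(\mathbf X-\mathbf Y)\to0$ and $\mathbf d_1^T(\mathbf X-\mathbf Y)\mathbf d_2\to0$ for all deterministic $\mathbf D,\mathbf d_1,\mathbf d_2$ of bounded norm. For $k,l>0$, Propositions 5 and 6 of [13], specialized to one Gaussian class, give

$$\mathbf Q_k\leftrightarrow(\boldsymbol\Sigma+k\mathbf I)^{-1},\qquad \mathbf Q_k\boldsymbol\Sigma\mathbf Q_l\leftrightarrow\frac{\boldsymbol\Sigma(\boldsymbol\Sigma+k\mathbf I)^{-1}(\boldsymbol\Sigma+l\mathbf I)^{-1}}{1-c\int r_kr_l\,d\nu}.$$

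The smallest eigenvalue of $\boldsymbol\Sigma^{-1/2}\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2}$ tends to $(1-\sqrt c)^2$ [14]. Hence $\|\mathbf Q_k-\mathbf Q_0\|=O(k)$ with probability tending to one, and both relations extend to $k=0$ and $l=0$.

If $\mathbf X$ is independent of $\hat{\mathbf m}$ and $\|\mathbf X\|=O_P(1)$, Chebyshev's inequality gives

$$\mathbf m^T\mathbf X\hat{\mathbf m}=\mathbf m^T\mathbf X\mathbf m+o_P(1),\qquad \hat{\mathbf m}^T\mathbf X\hat{\mathbf m}=\mathbf m^T\mathbf X\mathbf m+n^{-1}\operatorname{tr}\boldsymbol\Sigma\mathbf X+o_P(1).$$

All the stated limits follow. ∎

For $k>0$, the vector $\mathbf w_k$ can be computed from the data up to $o_P(1)$. The function $\gamma\mapsto n^{-1}\operatorname{tr}(\hat{\boldsymbol\Sigma}+\gamma\mathbf I)^{-1}+(1-c)/\gamma$ is strictly decreasing. At $\gamma=lD(l)$ it converges to $1/l$, for every $l>0$. The point at which it equals $1/k$ is therefore a consistent estimator of $kD(k)$.

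## Appendix B: Derivation of the Lower Bound

### A. Reduction to a Bayes Risk

Call a profile *$S$-hard with bound $L$* if there are priors on $(\mathbf m,\boldsymbol\Sigma)$, with class midpoint zero, such that:

1. the five statistics converge in probability to the profile;
2. the spectrum of $\boldsymbol\Sigma$ lies in $[1/L,L]$ with probability tending to one;
3. the lower limit of the Bayes risk is at least $\Phi(-\sqrt S)$.

By properties 1 and 2, there are parameter sets $\Theta_n$, of prior probability tending to one, such that every selection from them is a problem with the given profile. The largest risk of any classifier on $\Theta_n$ is at least the Bayes risk minus $o(1)$. Hardness thus implies that every sequence of classifiers has $\liminf\mathbb E[\varepsilon]\ge\Phi(-\sqrt S)$ on some problem with this profile. By a diagonal argument, hardness with a fixed $L$ is preserved under limits of the profile and of $S$.

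Let $S(k)$ be the largest limiting SNR in the span of $\hat{\mathbf m}$ and $\mathbf w_k$. Their limiting Gram matrix in (15) is nonsingular by the Cauchy–Schwarz inequality. Hence $S(k)$ is also the limit of the largest SNR in that span.

**Lemma 3** *On a problem with midpoint zero, the rule (5) has $\liminf\mathbb E[\varepsilon]\ge\Phi(-\sqrt{S(k)})$, where $kD(k)=\gamma$.*

**Proof:** Write $\mathbf R=\mathbf R_0+\mathbf x\mathbf x^T/N$ and $\mathbf R_0=\tilde{\boldsymbol\Sigma}+\gamma\mathbf I+\frac nN\hat{\mathbf m}\hat{\mathbf m}^T$. Here $N\tilde{\boldsymbol\Sigma}=(n-2)\hat{\boldsymbol\Sigma}+n\bar{\mathbf x}\bar{\mathbf x}^T$ is Wishart with $n-1$ degrees of freedom and is independent of $\hat{\mathbf m}$. Two rank-one inversions give

$$\hat{\mathbf m}^T\mathbf R^{-1}\mathbf x=\frac{\hat{\mathbf m}^T(\tilde{\boldsymbol\Sigma}+\gamma\mathbf I)^{-1}\mathbf x}{\big(1+\frac nN\hat{\mathbf m}^T(\tilde{\boldsymbol\Sigma}+\gamma\mathbf I)^{-1}\hat{\mathbf m}\big)\big(1+\frac1N\mathbf x^T\mathbf R_0^{-1}\mathbf x\big)}.$$

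The numerator and $\|\mathbf R_0^{-1}\|$ are $O_P(1)$, and $N^{-1}\mathbf x^T\mathbf R_0^{-1}\mathbf x=N^{-1}\operatorname{tr}\boldsymbol\Sigma\mathbf R_0^{-1}+o_P(1)$. So (5) equals $\mathbf w^T\mathbf x+o_P(1)$, where

$$\mathbf w=\lambda\hat{\mathbf m}+\kappa^2\phi_n(\tilde{\boldsymbol\Sigma}+\gamma\mathbf I)^{-1}\hat{\mathbf m}.$$

The scalar $\phi_n\in(0,1]$ does not depend on the test point and is bounded away from zero in probability. Since $\|\hat{\mathbf m}\|^2\to M_1>0$, both $\hat{\mathbf m}^T\mathbf w$ and $\mathbf w^T\boldsymbol\Sigma\mathbf w$ are also bounded away from zero in probability. Given the training set, $y\mathbf w^T\mathbf x\sim\mathcal N(\mathbf m^T\mathbf w,\mathbf w^T\boldsymbol\Sigma\mathbf w)$, so the remainder changes the risk by $o(1)$. By Lemma 2, the SNR of $\mathbf w$ is at most $S(k)+o_P(1)$. ∎

Suppose the prior (4) has properties 1 and 2. Applying Lemma 3 to every selection from $\Theta_n$, and using Lemma 1, gives property 3 with $S=S(k)$ in two cases. The first is $\gamma=0$, because $S(0)=\max_{\mathbb R^2}J$ depends only on the profile. The second is when $H_n$ and the eigenvalue distribution converge in probability, because this convergence can be built into $\Theta_n$.

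### B. Concentration of the Prior

Let $\mathbf T$ have finitely many fixed eigenvalues $t_j$, $j\ge1$, with multiplicities $p_j$ such that $p_j/p\to\pi_j>0$. Let $\boldsymbol\eta_j$ be the projection of $\boldsymbol\eta$ onto the $j$th eigenspace. Define

$$d_j=\frac1{1-\lambda t_j},\qquad A_j=t_j\|\boldsymbol\eta_j\|^2,\qquad B=\sum_jd_jA_j,\qquad \mathbf C=\lambda\mathbf T^2(\mathbf I-\lambda\mathbf T)^{-1}.$$

Then $A=\sum_jA_j$ and $\boldsymbol\eta^T\mathbf C\boldsymbol\eta=B-A$.

By (6), the law of $\mathbf v$ given $\boldsymbol\eta$ is $\mathcal N(\mathbf 0,\mathbf C/N)$ reweighted by $\exp\{-\frac N2(\kappa-\boldsymbol\eta^T\mathbf v)^2/(1+A)\}$. Gaussian integration gives

$$\mathbf v\mid\boldsymbol\eta\sim\mathcal N\left(\frac{\kappa\mathbf C\boldsymbol\eta}{1+B},\ \frac1N\Big(\mathbf C-\frac{\mathbf C\boldsymbol\eta\boldsymbol\eta^T\mathbf C}{1+B}\Big)\right).$$

It also shows that the density of $\boldsymbol\eta$ is proportional to

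$$\sqrt{\frac{1+A}{1+B}}\,\exp\left\{-\frac N2\left(\log(1+A)+\frac{\kappa^2}{1+B}+\gamma\|\boldsymbol\eta\|^2\right)\right\}.$$

The square root lies between two positive constants. Passing to the variables $A_j$ adds the factor $\prod_jA_j^{p_j/2-1}$. Up to normalization and a bounded factor, their density is therefore $e^{NF_N/2}$, where $F_N$ converges locally uniformly to

$$F=\sum_jc\pi_j\log A_j-\log(1+A)-\frac{\kappa^2}{1+B}-\gamma\sum_j\frac{A_j}{t_j}.\tag{16}$$

Because $c<1$, there is $\epsilon_0>0$ such that $F_N\le\epsilon_0U$ for large $N$, where

$$U=\sum_j\log\frac{A_j}{1+A}-\log(1+A).$$

The function $U$ tends to $-\infty$ at the boundary of the positive orthant and at infinity, and a sufficiently large power of $e^U$ is integrable. Thus $F$ has an interior maximizer. If $F$ has only one stationary point, Laplace's method shows that $(A_j)$ converges to it in probability.

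In that case $\|\boldsymbol\eta\|=O_P(1)$. The conditional law of $\mathbf v$ and (6) then give

$$\mathbf m=\frac{\kappa}{1+B}(\mathbf T+\mathbf C)\boldsymbol\eta+\mathbf g+o_P(1),\tag{17}$$

where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf C/N)$ is independent of $\boldsymbol\eta$ and the remainder is small in norm. Moreover, $\mathbf T/(1+A)\preceq\boldsymbol\Sigma\preceq\mathbf T$, and the eigenvalue distribution of $\boldsymbol\Sigma$ tends to $\sum_j\pi_j\delta_{t_j}$.

### C. The Profile of the Prior When $\gamma=0$

**Lemma 4** *Let $\nu=\sum_j\pi_j\delta_{t_j}$ be a finitely supported probability measure on $(0,\infty)$ with moments $\nu_l$. Let $a,\xi\ge0$, not both zero, satisfy $\xi+at_j<1$ for all $j$. Put*

$$\omega_j=\frac{c\pi_j}{1-\xi-at_j},\qquad W_l=\sum_{j\ge1}t_j^l\omega_j,\qquad b=\xi(1+aW_1),$$

*and suppose that $b<1-c$. Then the profile determined by $\nu_1$, $\nu_2$, and*

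$$M_0=\frac{c+aW_1}{1-b\tau},\qquad M_1=W_1,\qquad M_2=W_2-\xi W_1^2\tag{18}$$

*satisfies (9) and is $(ah_1+bh_0)$-hard. The bound $L$ depends only on $c$, $b$, $\xi$, and positive upper and lower bounds on the $t_j$.*

**Proof:** The definitions give

$$(1-\xi)W_l-aW_{l+1}=c\nu_l.\tag{19}$$

Set $\omega_0=1-c-\xi W_0$. By (19), $\omega_0=(1-c-b)/(1-\xi)>0$ and $\omega_0+W_0=1+aW_1$. Use the prior with $\lambda=a$, $\gamma=0$, and

$$\kappa^2=\xi\,(\omega_0+W_0)^2/\omega_0.\tag{20}$$

At any stationary point of (16), define

$$\xi'=\frac{\kappa^2(1+A)}{(1+B)^2},\qquad \omega_0'=\frac1{1+A},\qquad \omega_j'=\frac{d_jA_j}{1+A},\qquad W_0'=\sum_{j\ge1}\omega_j'.$$

The stationarity equations read $c\pi_j=(1-\xi'-at_j)\omega_j'$, and their sum is $c=1-\omega_0'-\xi'W_0'$. So the primed quantities are the same functions of $\xi'$ as the unprimed ones are of $\xi$. They also satisfy (20), since $\omega_0'+W_0'=(1+B)/(1+A)$.

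On the interval of $\xi\ge0$ where $\omega_0$ and all the $\omega_j$ are positive, $\omega_0$ decreases and $1+aW_1$ does not decrease. The right side of (20) is therefore strictly increasing in $\xi$, which forces $\xi'=\xi$. The stationary point is unique, with $1+A=1/\omega_0$ and $d_jA_j=\omega_j/\omega_0$.

Substituting into (17) gives

$$\mathbf m^T\mathbf T^{l-1}\mathbf m\to\sum_jt_j^ld_j(\xi\omega_j+c\pi_jat_j)=W_l-c\nu_l,$$

$$(\boldsymbol\eta^T\mathbf m)^2\to\frac{\xi W_0^2}{\omega_0},\qquad \frac{(\boldsymbol\eta^T\mathbf T\mathbf m)^2}{1+A}\to\xi W_1^2.$$

The rank-one formulas for $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ now give the stated $M_1$ and $M_2$. They also give $M_0=W_0+\xi W_0^2/\omega_0=(1-c)W_0/\omega_0$, which agrees with (18) by (19).

The formula for $M_0$ in (18) is the second equation of (9). The first follows from $aM_2+bM_1=aW_2+\xi W_1=W_1-c\nu_1$. Hence $S(0)=ah_1+bh_0$, and Appendix B-A gives hardness. The claim about $L$ follows from $1+A\to1/\omega_0$. ∎

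### D. Proof of Theorem 1

The second equation of (9) gives $b<1-c$. Put

$$u=aM_1,\qquad \xi=\frac b{1+u},\qquad \bar z=\frac{1-\xi}a.$$

The first equation gives $u\bar z-c\nu_1=h_1-\xi M_1=u(M_2/M_1+\xi M_1)$. Condition (10) is therefore equivalent to

$$u(\bar z-\nu_2/\nu_1)>c\nu_1,\tag{21}$$

and equality in one corresponds to equality in the other. For a probability measure $\nu$ on $[0,\bar z)$, let

$$I(\nu)=c\int\frac z{\bar z-z}\,d\nu.$$

In the notation of Lemma 4, $I(\nu)=aW_1$.

We first find a finitely supported $\nu^\circ$ on $(0,\bar z)$ with moments $\nu_1,\nu_2$ and $I(\nu^\circ)\le u$. If $\nu_2=\nu_1^2$, take $\delta_{\nu_1}$. Otherwise, the measure on $\{0,\nu_2/\nu_1\}$ with these moments has $I=c\nu_1/(\bar z-\nu_2/\nu_1)<u$. Move its lower atom slightly to the right, adjusting the other atom and the weights to preserve the two moments.

If $I(\nu^\circ)=u$, let $\nu^\epsilon=\nu^\circ$. If not, let $\nu^\epsilon=(1-\epsilon)\nu^\circ+\epsilon\delta_{z_\epsilon}$, with $z_\epsilon\in(0,\bar z)$ chosen so that $I(\nu^\epsilon)=u$. Then $z_\epsilon\to\bar z$ as $\epsilon\to0$. In both cases the moments of $\nu^\epsilon$ tend to $\nu_1,\nu_2$.

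Apply Lemma 4 to $(\nu^\epsilon,a,\xi)$. The resulting profile has the prescribed $M_1$ and satisfies (9) with the prescribed $(a,b)$. The second equation of (9) then forces the prescribed $M_0$. The first equation, with $a>0$, forces its $M_2$ to converge to the prescribed value. The bound $L$ is uniform for small $\epsilon$, so the limiting profile is $S_\alpha$-hard. ∎

## Appendix C: Proof of Theorem 2

### A. The Worst Case of α-LDA

Let $(a,b)$ maximize $J$ over $a,b\ge0$. If $b>0$, the second equation of (9) holds, so $b\tau<1$ in all cases. For a problem in $\mathcal P$ whose profile is marked by primes, the value of (8) at $(a,b)$ is $S_\alpha+\Delta$, where

$$\Delta=b(2-b\tau)(h_0'-h_0)+2a(1-b)(h_1'-h_1)+a^2(h_2-h_2')+a^2c(1-\nu_2')+2abc(1-\nu_1').\tag{22}$$

Every term is nonnegative, since $\nu_1'\le\sqrt{\nu_2'}\le1$. So tuned α-LDA has SNR at least $S_\alpha$ throughout $\mathcal P$.

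Because $h_1^2\le h_0h_2$, some measure with at most two atoms in $(0,\infty)$ has moments $h_0,h_1,h_2$. It is the measure $H$ of a problem whose covariance differs from $\mathbf I$ in at most two eigenvalues. On this problem the SNR equals $S_\alpha$.

### B. Sufficiency

From now on, let $(a,b)$ solve (9). With $E=\tau M_0M_2-M_1^2>0$, Cramer's rule gives

$$Ea=\tau ch_0(1+h_0)(t-t_*),\qquad Eb=h_0\big(h_0v+c(1-t)\big).\tag{23}$$

Define

$$\Gamma=M_0M_2-cM_0M_1-(1-c)M_1^2=h_0\big[(h_0+c)v-c(1+h_0)(1-t)(t-t_*)\big].\tag{24}$$

Condition (12) says that $\Gamma\ge0$.

When $a>0$ and $b\ge0$, define $u$ and $\xi$ as in Appendix B-D. The two equations (9) give

$$1+u-b=(u+c)\Big(1+\frac{1-c}{M_0}\Big),\qquad c\Big(M_1-1+\frac{(1-c)M_1}{M_0}\Big)=a\Big(M_2-\frac{(1-c)M_1^2}{M_0}\Big).$$

Combining them yields

$$(1-\xi)M_1-(u+c)=\frac{a(u+c)}{c(1+u)M_0}\,\Gamma.\tag{25}$$

Assume $\Gamma\ge0$. We show that $S^*\le S_\alpha$ in three cases.

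*1) Case $a>0$, $b\ge0$.* By (25), the non-strict form of (21) holds with $\nu_1=\nu_2=1$. Theorem 1 applies.

*2) Case $b<0$.* Raise $h_0$ to $h_1M_1/M_2$, which shrinks the class. The new solution of (9) is $(h_1/M_2,0)$. By (23), the new $t$ is at least $1$, so the new $\Gamma$ is nonnegative. Case 1 gives $S^*\le h_1^2/M_2\le S_\alpha$.

*3) Case $a\le0$.* Here $\sigma=t/t_*\le1$. Apply Lemma 4 with $\nu=\delta_\sigma$, with its parameter $a$ set to zero, and with $\xi=(1-c)h_0/(h_0+c)$. Then $W_0=1-t_*$ and $W_0-c=\xi W_0=h_0t_*$. The resulting profile is $(h_0,h_1,h_1^2/h_0,\sigma,\sigma^2)$, which satisfies (11). Hence $S^*\le\xi h_0=J(0,\xi)\le S_\alpha$.

### C. Necessity

Assume $\Gamma<0$. Then $t_*<t<1$, so $a,b>0$ by (23). We perturb $\mathbf w=a\hat{\mathbf m}+b\mathbf w_0$ in a direction that gives a gain uniformly over $\mathcal P$.

*1) First-order gain.* Consider a problem in $\mathcal P$ with measures $H,\nu,M$ and a primed profile. Lemma 2 and the identity $zr_k=z-kr_k$ show that $\mathbf w_k^T(\mathbf m-\boldsymbol\Sigma\mathbf w)$ converges to

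$$G(k)=\Big(1+ak-\frac b{D(k)}\Big)\int r_k\,dM-aM_1'-c\int r_k\,d\nu.\tag{26}$$

All the coefficients in (22) are now positive. Therefore $M_0'-M_0$, $M_1'-M_1$, and $\int(z-1)^2d\nu\le2(1-\nu_1')$ are $O(\Delta)$, uniformly over $\mathcal P$. For fixed $k\ge1$, the function $r_k$ is bounded and Lipschitz. It follows that, for $\Delta\le1$,

$$G(k)=g(k)\left(\int r_k\,dM-\phi(k)\right)+O(\sqrt\Delta),\tag{27}$$

where

$$g(k)=1+ak-b-\frac{bc}{k+1-c},\qquad \phi(k)=\frac{u+c/(1+k)}{g(k)}.$$

*2) Choice of direction.* The function $g$ increases from $-\infty$ to $\infty$ on each side of its pole, and $g(0)=1-b\tau>0$. Its zeros are thus $-z_1$ and $-z_2$, with $0<z_1<1-c<z_2$. Let $z_0=1+c/u$. Then $M_1g(-z_0)$ equals the left side of (25), which is negative. Hence $z_0>\max(1,z_2)$. We also have

$$-\phi(-z)=M_1\frac{(z-z_0)(z-1+c)}{(z-1)(z-z_1)(z-z_2)}.$$

For a rational function $\chi$ without positive poles, let $\Lambda(\chi)$ be the sum of the residues of $-\phi(-z)\chi(z)$ on the positive axis. The residue theorem gives $\Lambda\big(1/(z+k)\big)=\phi(k)$ for $k>0$. For an integer $j$, take

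$$\chi(z)=\frac{z^j(z-z_1)^2}{\prod_{i=1}^{j+3}(z+i)}=\sum_{i=1}^{j+3}\frac{\chi_i}{z+i},$$

which is nonnegative on $[0,\infty)$. Then $\Lambda(\chi)$ is the divided difference at $1$ and $z_2$ of

$$\Psi(z)=M_1\frac{(z-z_0)(z-1+c)(z-z_1)\,z^j}{\prod_{i=1}^{j+3}(z+i)},$$

read as $\Psi'(1)$ if $z_2=1$.

On the closed interval between $1$ and $z_2$, we have $\Psi<0$ and $\Psi'/\Psi\ge j/(z(z+1))-C$, with $C$ independent of $j$. Fix $j$ so large that $\Psi'<0$ on this interval. Then $\Lambda(\chi)<0$.

Set $\mathbf d=\sum_i(\chi_i/g(i))\mathbf w_i$, which can be estimated from the data by Appendix A. By (27), the limit $G$ of $\mathbf d^T(\mathbf m-\boldsymbol\Sigma\mathbf w)$ satisfies

$$G=\int z\chi(z)\,dM-\Lambda(\chi)+O(\sqrt\Delta).$$

The integral is nonnegative. So there are constants $G_0,\Delta_0>0$ such that $G\ge G_0$ whenever $\Delta\le\Delta_0$.

*3) Uniformity.* By (15) and (26), both $|G|$ and $V=\lim\mathbf d^T\boldsymbol\Sigma\mathbf d$ are at most $C'(1+\Delta)$ throughout $\mathcal P$, for some constant $C'$. For $\mathbf w_\epsilon'=\mathbf w+\epsilon\mathbf d$,

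$$2\mathbf m^T\mathbf w_\epsilon'-\mathbf w_\epsilon'^T\boldsymbol\Sigma\mathbf w_\epsilon'\to S_\alpha+\Delta+2\epsilon G-\epsilon^2V.$$

For a sufficiently small fixed $\epsilon>0$, this is at least $S_\alpha+\epsilon G_0$ when $\Delta\le\Delta_0$, and at least $S_\alpha+\Delta_0/2$ otherwise. The limit is a lower bound on the SNR, and its positivity shows that $\mathbf w_\epsilon'$ is correctly oriented. By (1), $S^*>S_\alpha$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

By Theorem 2, we may assume $\Gamma<0$. Then $t_*<t<1$ and $v<t(1-t)$.

### A. A Prior with Positive Regularization

Put

$$s=t-\frac v{1-t}\in(0,t],\qquad \theta=1-s,\qquad e=\frac{h_0(1-t)}\theta,\qquad f=h_0+c-e\ge c.$$

The measure $H=e\delta_s+(f-c)\delta_1$ has moments $h_0,h_1,h_2$. With $\nu=\delta_1$, we have $M=e\delta_s+f\delta_1$ and $\Gamma=e\theta\,[f\theta-c(es+f)]$.

Let $d=f/c$ and $A_\circ=\theta/s$. Use the prior (4) with

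$$\mathbf T=\mathbf I,\qquad \lambda=1-\frac1d,\qquad \kappa^2=\frac{es(1+dA_\circ)^2}{d^2A_\circ},\qquad \gamma=\frac{c-\theta+es/d}{A_\circ}.$$

The inequality $\Gamma<0$ is equivalent to $\gamma>0$. From (16),

$$(1+A)F'(A)=c\Big(1+\frac1A\Big)-1+\frac{\kappa^2d(1+A)}{(1+dA)^2}-\gamma(1+A).$$

This is strictly decreasing because $d\ge1$, and it vanishes at $A_\circ$. Hence $A\to A_\circ$, and the eigenvalue of $\boldsymbol\Sigma$ along $\boldsymbol\eta$ tends to $s$. By (17), the squared lengths of the components of $\mathbf m$ along and orthogonal to $\boldsymbol\eta$ tend to $es$ and $c\lambda d=f-c$. So $H_n\to H$, and Appendix B-A gives $S^*\le S(k)$ for some $k>0$.

### B. The Upper Bound on the Ratio

Let $q=1/(1+k)$, and define

$$P(x)=es^2+f(1-\theta x)^2,\qquad \ell(x)=\frac{P(x)}{1-cx^2}.$$

For $z\in\{s,1\}$, we have $r_k(z)=q\,[(1-q)z+qs]/(1-\theta q)$. By Lemma 2, the vector

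$$\tilde{\mathbf w}=\frac{1-\theta q}{q^2s}\,\mathbf w_k-\frac{1-q}{qs}\,\hat{\mathbf m}$$

therefore satisfies $\mathbf m^T\tilde{\mathbf w}\to h_0$, $\hat{\mathbf m}^T\boldsymbol\Sigma\tilde{\mathbf w}\to M_1$, and $\tilde{\mathbf w}^T\boldsymbol\Sigma\tilde{\mathbf w}\to M_0+c\ell(q)/s^2$. It follows that $S(k)$ equals

$$S_q=h_1^2\left[\frac1{M_2}+\frac{(h_0/h_1-M_1/M_2)^2}{M_0-M_1^2/M_2+c\ell(q)/s^2}\right].\tag{28}$$

At $q=1$ this formula gives $S_\alpha$, because $M_0+c\ell(1)/s^2=\tau M_0$ and $a,b>0$.

Replacing $q$ by a minimizer of $\ell$ on $[0,1]$ can only increase $S_q$. If that minimizer is $1$, there is nothing to prove. It is not $0$, since $\ell'(0)<0$. So assume that it is interior.

The ratio $S_q/S_1$ is nondecreasing in the squared difference in (28). Also $M_1/M_2\le h_0/h_1\le1/s$, because $b>0$ and $s\le t$. We may thus bound the ratio by replacing $(h_1,h_0)$ with $(s,1)$ while keeping $M$ fixed. After this replacement, $1/S_q$ is the minimum of the limiting variance of $x'\hat{\mathbf m}+x\tilde{\mathbf w}$ subject to $sx'+x=1$. That minimum is $s^{-2}\min_x[P(x)+cx^2\ell(q)]$.

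Since $\ell'(q)=0$, the quadratic $P(x)-\ell(q)(1-cx^2)$ has a double root at $q$. It equals $\beta(x-q)^2$, with $\beta=f\theta^2+c\ell(q)>0$. Hence $\min_x[P(x)+cx^2\ell(q)]=\ell(q)$, and

$$\frac{S^*}{S_\alpha}\le\frac{\min_x\,[P(x)+cx^2\ell(1)]}{\ell(q)}.\tag{29}$$

Next, $P'(1)=-2f\theta s\le0$ gives $\beta(1-q)\le c\ell(q)$. Consequently,

$$P(x)\le\ell(q)\left[1-cx^2+\frac{c(x-q)^2}{1-q}\right],\qquad \ell(1)\le\ell(q)\,\frac{1-cq}{1-c}.\tag{30}$$

Substituting (30) into (29) yields

$$\frac{S^*}{S_\alpha}\le1+c\min_x\left[\frac{(x-q)^2}{1-q}+\frac{c(1-q)}{1-c}x^2\right]=1+\frac{c^2q^2(1-q)}{1-c+c(1-q)^2}\le K(c).$$

### C. The Case $v=0$ and Sharpness

Now $s=t$, $e=h_0$, $f=c$, and $P(x)=h_2+c(1-\theta x)^2$. The derivative $\ell'(1)$ has the sign of $t-t_*>0$, so the minimizer $q$ of $\ell$ is interior. The preceding calculation gives

$$S^*\le\frac{h_1^2}{\ell(q)},\qquad S_\alpha=\frac{h_1^2}{\min_x\,[P(x)+cx^2\ell(1)]}.\tag{31}$$

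We show that $\mathbf w_k$, with $k=1/q-1$, attains the first bound throughout $\mathcal P$.

Let $r=r_k(t)$ and $\beta_1=h_0r/(h_0r^2+cq^2)$, so that $\beta_1r\le1$. Consider any problem in $\mathcal P$, with measures $H$ and $\nu$. The function $r_k(z)^2$ is increasing and concave in $z^2$, so $\int r_k^2\,d\nu\le q^2$. Evaluate $2\mathbf m^T\mathbf w-\mathbf w^T\boldsymbol\Sigma\mathbf w$ at $\mathbf w=\beta_1(1-cq^2)\mathbf w_k$. By Lemma 2, the limiting SNR is at least

$$\beta_1(1-cq^2)\left[\int z\psi(z)\,dH-\beta_1cq^2\right],\qquad \psi(z)=\frac{2-\beta_1}{z+k}+\frac{\beta_1k}{(z+k)^2}.\tag{32}$$

Since $2-\beta_1+\beta_1k/(t+k)=2-\beta_1r>0$, we have $\psi(t)>0$ and $\psi'(t)<0$. For the same reason, for all $z\ge0$,

$$\psi(z)-\psi(t)-\psi'(t)(z-t)=\frac{(z-t)^2}{(z+k)(t+k)^2}\left[2-\beta_1+\frac{2\beta_1k}{t+k}+\frac{\beta_1k}{z+k}\right]\ge0.$$

The bounds (11) and the identity $h_2=th_1$ now give

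$$\int z\psi\,dH\ge\big(\psi(t)-t\psi'(t)\big)h_1+\psi'(t)h_2=h_1\psi(t)=h_0(2r-\beta_1r^2).$$

So (32) is at least $\beta_1(1-cq^2)h_0r=h_1^2/\ell(q)$. This proves (14), and shows that (29) is an equality when $v=0$.

For sharpness, let $q\in(0,1)$ attain the maximum in (13). Keep $v=0$, fix $h_2=(1-q)(1-cq)/q$, and let $t\to0$ with $h_0=h_2/t^2$. Then $t>t_*$ for small $t$, and the coefficients of $P$ converge to those of

$$h_2+c(1-x)^2=\frac{1-q}q\left[1-cx^2+\frac{c(x-q)^2}{1-q}\right].$$

For this limiting polynomial, $q$ minimizes $\ell$ and both inequalities in (30) are equalities. Hence $S^*/S_\alpha\to K(c)$. ∎

### D. Proof of Corollary 1

For small $\varrho>0$, take $c=1-\varrho$, $h_0=\varrho^{-2/5}$, $t=\varrho^{1/2}$, and $v=0$. Then $t_*<t<1$, $h_1^2=\varrho^{1/5}$, and $h_2=\varrho^{3/5}$. Consider the problem in which $\boldsymbol\Sigma$ has eigenvalue $t$ along $\mathbf m$ and eigenvalue $1$ elsewhere, with $\|\mathbf m\|^2=h_1$. Since $a,b>0$, no real $\alpha$ gives a limiting SNR above $S_\alpha$.

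Here $\ell(1)=M_0\ge1$, so $P(x)+cx^2\ell(1)\ge c[(1-\theta x)^2+x^2]\ge c/2$. By (31), $S_\alpha\le2\varrho^{1/5}/c$.

On the other hand, the choice $q=1-\varrho^{3/10}$ gives $1-cq^2\ge\varrho^{3/10}$ and $0\le1-(1-t)q\le2\varrho^{3/10}$. By (14), R-LDA attains an SNR of at least $\varrho^{-1/10}/5$. As $\varrho\to0$, the two errors tend to $1/2$ and $0$. ∎
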